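\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Distributed Optimization under Randomly Perturbed Edge Agreements:\\ A Polynomial Convergence Rate on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence rates for distributed optimization under edge agreements depend on the spectral gap of a matrix-weighted Laplacian. Unlike the gap of consensus, this gap can be exponentially small in the number $m$ of agents, even on an open set of edge matrices. This paper shows that constant local gains in the saddle-point algorithm of Lu and Mou cannot remove the resulting separation of time scales, but that logarithmically many auxiliary states can. For every graph, and for linearly independent edge agreements whose coefficient vectors carry independent random perturbations, we construct an equivalent problem on the same graph with at most $\log_2 m$ auxiliary states per original state. With high probability, its inverse gap is polynomial in the size of the problem and the inverse size of the perturbation. The resulting continuous-time algorithm converges exponentially, with a polynomial time constant, for smooth objectives whose sum is strongly convex on the feasible set. For smooth nonconvex objectives that are bounded below, it approaches stationarity. The agents can compute the reformulation themselves in polynomially many rounds.
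\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

Consensus-based algorithms allow a network of agents to minimize a sum of private objective functions by exchanging information with neighbors only \cite{wang2011,gharesifard2014,kia2015}. One reason that they remain useful in large networks is that the Laplacian of every connected graph on $m$ nodes has a spectral gap of order at least $m^{-2}$ \cite{fiedler1973}. A convergence time that is polynomial in the inverse gap is therefore polynomial in $m$.

\emph{Edge agreements} \cite{rai2023,lu2023} replace consensus by a linear constraint $A_{ij}(x_i-x_j)=b_{ij}$ on each edge. Related constraints appear in matrix-weighted consensus \cite{trinh2017}, consensus with limited information \cite{zhu2022}, and cellular sheaves \cite{hansen2019}. Lu and Mou \cite{lu2023} introduced optimization under edge agreements and proved asymptotic convergence of a continuous-time saddle-point algorithm. They later gave a discrete-time method that allows local constraints \cite{lu2024}. The first question they raise in the conclusion of \cite{lu2023} is whether the analysis of convergence rates carries over from consensus.

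Part of that analysis does carry over. Under affine constraints, saddle-point dynamics converge exponentially for smooth strongly convex objectives \cite{qu2019}. The optimal black-box method of \cite{salim2022} needs a number of matrix multiplications proportional to the square root of the inverse normalized gap, and decentralized methods for affine constraints are likewise analyzed through spectral condition numbers \cite{yarmoshik2026}. What does not carry over is the bound on the gap. For a simple planar formation, it is at most $4^{3-m}$ on a whole neighborhood of the edge matrices (Proposition~\ref{prop:example}). On such networks these guarantees are exponential in $m$.

This paper restores polynomial convergence times on every graph, in the sense of smoothed analysis \cite{spielman2004}. The graph, the nominal edge matrices and the vectors $b_{ij}$ are arbitrary. The agreements are assumed linearly independent, as in \cite{lu2023}, and their coefficient vectors carry small independent random perturbations, such as misalignments of sensors. The algorithm converges to the exact solution of the problem with these perturbed coefficients. The contributions are as follows.
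\begin{enumerate}
\item With high probability, the problem has an equivalent form on the same graph, with at most $\log_2m$ auxiliary states per original state, whose gap is inverse polynomial (Theorem~\ref{thm:lift}).
\item On this form, the dynamics of \cite{lu2023} with a scaled objective have a polynomial time constant whenever the objectives are smooth and their sum is strongly convex on the feasible set. Without convexity, they approach stationarity if the sum is bounded below on that set (Theorem~\ref{thm:flow}). The strongly convex result extends to discrete time with link outages of bounded length (Corollary~\ref{cor:discrete}).
\item Labeled agents can compute the equivalent form in polynomially many synchronous rounds (Theorem~\ref{thm:scales}).
\item Without auxiliary states, every choice of constant node and edge gains in the algorithm of \cite{lu2023} leaves a ratio of slowest to fastest mode that is at most a polynomial times the fourth root of the original gap (Theorem~\ref{thm:nogo}).
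\end{enumerate}
The polynomials have high degree, and we have not tried to optimize them.

The closest earlier work is that of Cheung and Cucker \cite{cheung2013}. Random matrices with a prescribed zero pattern can be exponentially ill-conditioned \cite{viswanath1998}. Nevertheless, for square matrices with independently perturbed entries, \cite{cheung2013} shows that the \emph{componentwise} condition numbers are polynomial with high probability. Such numbers are classically related to optimal diagonal scaling \cite{bauer1963}. Our probabilistic step follows \cite{cheung2013} in conditioning on all but a small part of the data. The main new difficulty is that an edge agreement applies the \emph{same} coefficients to both endpoints. Translations are then always feasible directions, and this is what defeats diagonal scaling in Theorem~\ref{thm:nogo}. Perturbations that improve conditioning by adding entries outside the zero pattern, as in \cite{chenakkod2026}, would couple agents that are not neighbors.

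The construction uses three known tools: minimum spanning trees for widely varying weights \cite{vavasis1994}, recursive splitting of a tree to represent sums along paths \cite{alon1987}, and repeated halving of a regularization parameter \cite{li2013}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:prelim} gives the assumptions and the probabilistic estimates. Section~\ref{sec:main} contains the algorithm and the main results. Section~\ref{sec:example} treats the formation example, and Section~\ref{sec:conclusion} concludes.

\textbf{\emph{Notations.}} A prime denotes the transpose. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean or induced norm and the Frobenius norm. We write $\col\{\cdot\}$ for a stack of vectors and $v[c]$ for entry $c$ of $v$. For a nonzero positive semidefinite matrix $M$, $\gap(M)$ is its smallest positive eigenvalue and $M^\dagger$ is its pseudoinverse.

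\section{Problem Formulation} \label{sec:problem}

Let $m\ge2$ agents communicate over a connected undirected graph $\mathbb{G}=\{\mathcal V,\mathcal E\}$. Agent $i$ has a state $x_i\in\R^n$, a neighbor set $\mathcal N_i$ and a private objective $f_i:\R^n\to\R$. Put $x=\col\{x_1,\dots,x_m\}$, $p=mn$ and $h=\lfloor\log_2m\rfloor$. The agents are to solve
\begin{equation} \label{eq:problem}
\min_x\ f(x)\triangleq\sum_{i=1}^mf_i(x_i)\qquad\text{s.t.}\quad A_{ij}(x_i-x_j)=b_{ij},\quad (i,j)\in\mathcal E.
\end{equation}
Each edge is listed once, and its data are known to both endpoints.

Number the scalar equations in \eqref{eq:problem} by $k=1,\dots,N$. Equation $k$ belongs to an edge $(i_k,j_k)$ and involves a prescribed nonempty set $\cC_k\subseteq\{1,\dots,n\}$ of coordinates. After normalization it reads
\begin{equation} \label{eq:rows}
a_k'D_kx=b_k,\qquad D_kx\triangleq\big(x_{i_k}[c]-x_{j_k}[c]\big)_{c\in\cC_k},\qquad\|a_k\|=1.
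\end{equation}
We write these equations as $Bx=b$. The feasible set is $\cX$, and $\Pi_B$ is the orthogonal projection onto $\ker B$.

Let $P_{ij}$ be the orthogonal projection onto the row space of $A_{ij}$, and define the Laplacian $L$ by $(Lx)_i=\sum_{j\in\mathcal N_i}P_{ij}(x_i-x_j)$. For $b=0$, the algorithm of \cite{lu2023} is
\begin{equation} \label{eq:original}
\dot x=-\nabla f(x)-L\lambda-Lx,\qquad\dot\lambda=Lx.
\end{equation}
A nonzero $b$ only adds constant terms.

The \textbf{problem of interest} is to find a time-invariant distributed update for \eqref{eq:problem}, with few states per agent, whose convergence time is polynomial in $m$ and $n$.

\begin{remark}
A flow can be accelerated at will by rescaling time, so its rate must be compared with its fastest time scale. Our vector field will have Lipschitz constant at most $2$, and Corollary~\ref{cor:discrete} counts communication rounds. Procedures that terminate in exact arithmetic, such as Gaussian elimination at a central node or conjugate gradients, are of a different kind, and our negative results do not concern them.
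\end{remark}

\section{Preliminary Results} \label{sec:prelim}

The graph and the sets $\cC_k$ are deterministic, while the vectors $a_k$ may be random. The vector $b$ and the objectives may depend on the $a_k$ in any way.

\begin{assumption} \label{as:rank}
\emph{(\textbf{Well-configuredness})} Almost surely, $B$ has full row rank. In particular, $N\le p$.
\end{assumption}

For matrices $A_{ij}$ of full row rank, this is the condition imposed in \cite[Assumption 3]{lu2023}.

\begin{assumption} \label{as:random}
\emph{(\textbf{Perturbation})} The unit vectors $a_1,\dots,a_N$ are independent, and there is $\sigma\in(0,1]$ such that
\[
\Pr\big(|a_k'u|\le\eta\big)\le\eta/\sigma
\]
for every $k$, every unit vector $u\in\R^{\cC_k}$ and every $\eta>0$.
\end{assumption}

The standard example is the normalization of $\bar a_k+\varsigma g_k$, where $\bar a_k$ is an arbitrary unit vector, $g_k$ is standard Gaussian in $\R^{\cC_k}$, and $0<\varsigma\le1$. To check this, split $\bar a_k+\varsigma g_k$ into its component $t$ along $u$ and an independent orthogonal part $w$. For $\eta\le1/2$, the event in question implies $|t|\le2\eta\|w\|$. Its probability is thus at most $4\eta\,\mathbb E\|w\|/(\varsigma\sqrt{2\pi})$, and one may take $\sigma=\varsigma/(4\sqrt n)$. An equation with $|\cC_k|=1$ satisfies the assumption without any randomness, so exact agreement on selected coordinates is included.

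The next definitions use a parameter $\tau\in[0,1]$. The case of interest is $\tau=0$; positive values are needed only in Section~\ref{sec:scales}. For $\tau>0$, give agent $i_k$ a slack variable $y_k$ and put $v=\col\{x,y\}$. For $\tau=0$ there are no slack variables, and $v=x$. Write $D_kv=D_kx$ and
\[
\varphi_k(v)=a_k'D_kv+\sqrt\tau\,y_k,\qquad\cK_k=\{v:\varphi_l(v)=0\text{ for all }l\ne k\}.
\]
Thus $\cK_k$ consists of the motions that disturb no agreement other than the $k$-th. Let $d_k=d_k(\tau)$ be the norm of $\varphi_k$ restricted to $\cK_k$. It equals the distance from row $k$ of $[B\ \ \sqrt\tau I]$ to the span of the other rows. Consequently,
\begin{equation} \label{eq:dk}
d_k^{-2}=\big((BB'+\tau I)^{-1}\big)_{kk},\qquad\sqrt\tau\le d_k\le\sqrt3.
\end{equation}

A small $d_k$ means that agreement $k$ nearly follows from the others. The following lemma shows that, with high probability, this happens only when the whole relative motion $D_kv$ is small.

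\begin{lemma} \label{lem:motion}
Let Assumptions \ref{as:rank} and \ref{as:random} hold, and fix $\tau\in[0,1]$ and $\chi\ge2$. With probability at least $1-2N^2/(\sigma\chi)$,
\begin{equation} \label{eq:motion}
\|D_kv\|\le\chi d_k\|v\|\qquad\text{for all }k,l\text{ and all }v\in\cK_l.
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=2/\chi$. Fix $k$ and condition on all $a_l$ with $l\neq k$, which determines $\cK_k$. Let $w_k$ be a unit vector of $\cK_k$ that maximizes $\|D_kw_k\|$. For $l\ne k$, the common kernel of all functionals other than $\varphi_k$ and $\varphi_l$ contains $\cK_k$ with codimension one. Let $w_l$ be a unit vector in this kernel that is orthogonal to $\cK_k$. None of these $N$ vectors depends on $a_k$.

If $\tau>0$, the coordinate vector of $y_k$ lies in $\cK_k\cap\ker D_k$, so all the $w_l$ can be taken with $y_k=0$. Hence $\varphi_k(w_l)=a_k'D_kw_l$ in every case. By Assumption~\ref{as:random}, outside an event of probability at most $N\eta/\sigma$,
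\begin{equation} \label{eq:angles}
|\varphi_k(w_l)|\ge\eta\|D_kw_l\|,\qquad l=1,\dots,N.
\end{equation}

For $l=k$, \eqref{eq:angles} gives $\|D_ku\|\le d_k\|u\|/\eta$ for all $u\in\cK_k$. Now let $l\ne k$ and $v\in\cK_l$. Write $v=u+tw_l$ with $u\in\cK_k$, so that $\|u\|\le\|v\|$. Since $\varphi_k(v)=0$,
\[
\eta\,|t|\,\|D_kw_l\|\le|t\varphi_k(w_l)|=|\varphi_k(u)|\le d_k\|u\|.
\]
Therefore $\|D_kv\|\le2d_k\|v\|/\eta=\chi d_k\|v\|$. A union bound over $k$ finishes the proof.
\end{proof}

The numbers $d_k$ can be exponentially small, but their logarithms are polynomially bounded.

\begin{lemma} \label{lem:range}
Let Assumptions \ref{as:rank} and \ref{as:random} hold, let $\delta\in(0,1)$, and put
\[
J=\Big\lceil N\log_2\frac{8N^3}{\sigma^2\delta^2}\Big\rceil.
\]
With probability at least $1-\delta/2$, one has $BB'\succeq2^{-J}I$.
\end{lemma}

\begin{proof}
Some $N\times N$ minor of $B$ is a nonzero multilinear form in $a_1,\dots,a_N$ with integer coefficients. Substitute the vectors one at a time, and let $M_k$ be the largest absolute value of a coefficient after $k$ substitutions. Then $M_0\ge1$.

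One of the coefficients after step $k$ has the form $a_k'u$, where $u$ depends only on $a_1,\dots,a_{k-1}$ and has an entry of absolute value $M_{k-1}$. With $\eta=\sigma\delta/(2N)$, it follows that $M_k\ge\eta M_{k-1}$ except with probability at most $\delta/(2N)$. Thus, with probability at least $1-\delta/2$, the minor is at least $\eta^N$ in absolute value, and $\det BB'\ge\eta^{2N}$ by the Cauchy--Binet formula. All eigenvalues of $BB'$ are at most $\tr BB'=2N$. The smallest one is therefore at least $(\eta^2/(2N))^N\ge2^{-J}$.
\end{proof}

\begin{remark}
The same argument shows that every minor of $B$ is either identically zero or almost surely nonzero. If Assumption~\ref{as:rank} fails, there is thus a set of rows, determined by the graph and the sets $\cC_k$ alone, that is almost surely a basis of the row space. For a feasible problem the other rows can be discarded without changing $\cX$, and the results below apply to those that remain.
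\end{remark}

\section{Algorithm and Main Results} \label{sec:main}

Lemma~\ref{lem:motion} suggests measuring the relative state in agreement $k$ in units of $d_k$. The states $x_i$ cannot be measured in these units, because a group of agents may travel far while its internal differences remain tiny. We therefore let each agent keep its position relative to a few reference agents, each in a suitable unit.

\subsection{Proposed Distributed Algorithm} \label{sec:algorithm}

Call numbers $s_1,\dots,s_N$ \emph{admissible scales} if $d_k\le s_k\le4d_k$ for all $k$. Fix admissible scales and a number $\chi\ge2$, and put
\begin{equation} \label{eq:constants}
\theta=\frac1{\chi m\sqrt{ph}},\qquad\omega=\sqrt{56ph},\qquad\gamma=\frac1{3\cdot10^4\,\chi^2p^7h^2}.
\end{equation}

\emph{Forests.} For each coordinate $c$, form the multigraph on $\mathcal V$ that has an edge $(i_k,j_k)$ of weight $s_k$ for every $k$ with $c\in\cC_k$. Let $\mathbb F_c$ be a minimum spanning forest of it. If $c\in\cC_k$, then $i_k$ and $j_k$ are joined by a path in $\mathbb F_c$. By minimality, all weights on this path are at most $s_k$.

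\emph{Pieces.} Every tree has a vertex whose removal leaves components of at most half its size. Call each tree of $\mathbb F_c$ a \emph{piece}, and choose such a vertex as its \emph{center}. The components left after removing the center are again pieces, and they are treated in the same way. Pieces for different coordinates are regarded as distinct. For each coordinate, an agent lies in at most $h$ pieces that contain more than one agent.

\emph{Auxiliary states.} Let $\cP$ be a piece of $\mathbb F_c$ with center $o$. Each agent $i\in\cP\setminus\{o\}$ keeps a scalar $z_{\cP,i}$. Let $w_{\cP,i}$ be the largest weight on the path from $i$ to $o$, and set $w_{\cP,o}=z_{\cP,o}=0$. The intended value of the vector $z$ is $Zv$, where
\begin{equation} \label{eq:Z}
(Zv)_{\cP,i}=\theta\,\frac{x_i[c]-x_o[c]}{w_{\cP,i}}.
\end{equation}
For distinct agents $i,j$ in one tree of $\mathbb F_c$, let $\cP$ be the smallest piece containing both, and define
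\begin{equation} \label{eq:Delta}
\Delta^c_{ij}(z)=w_{\cP,i}\,z_{\cP,i}-w_{\cP,j}\,z_{\cP,j}.
\end{equation}
The center of this piece lies on the path from $i$ to $j$. Hence \emph{both weights in \eqref{eq:Delta} are at most the largest weight on that path}. Call $z_{\cP,i}$ \emph{primary} if $i$ is adjacent in $\mathbb F_c$ to the center of $\cP$. If $(i,j)$ is an edge of $\mathbb F_c$, then $\Delta^c_{ij}(z)$ is, up to sign, the weight of that edge times one primary variable. Every primary variable arises from exactly one forest edge in this way.

\emph{Lifted agreements.} Impose the following equations on $\zeta=\col\{v,z\}$:
\begin{subequations} \label{eq:lift}
\begin{align}
z_{\cP,i}-\frac{w_{\cP,j}\,z_{\cP,j}+\Delta^c_{ij}(z)}{w_{\cP,i}}&=0, \label{eq:lift_a}\\
\theta\,(x_i[c]-x_j[c])-\Delta^c_{ij}(z)&=0, \label{eq:lift_b}\\
\frac1{s_k}\Big(\sum_{c\in\cC_k}a_k[c]\,\Delta^c_{i_kj_k}(z)+\theta\sqrt\tau\,y_k\Big)&=\frac{\theta b_k}{s_k}. \label{eq:lift_c}
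\end{align}
\end{subequations}
There is one equation \eqref{eq:lift_a} for each non-primary variable $z_{\cP,i}$. In it, $c$ is the coordinate of $\cP$, and $j$ follows $i$ on the path to the center. There is one equation \eqref{eq:lift_b} for each edge $(i,j)$ of each $\mathbb F_c$, and one equation \eqref{eq:lift_c} for each $k$.

Divide all equations by $\omega$, write the result as $T\zeta=\beta$, and put $\cL=T'T$. Each equation involves only the variables of two neighboring agents. With $\tau=0$ and $g(\zeta)=f(x)$, the proposed update is
\begin{equation} \label{eq:flow}
\begin{aligned}
\dot\zeta&=-\alpha\nabla g(\zeta)-\cL\lambda-T'(T\zeta-\beta),\\
\dot\lambda&=T'(T\zeta-\beta),
\end{aligned}
\end{equation}
where $\alpha>0$ is a constant. This is the algorithm of \cite{lu2023}, applied to the objective $\alpha g$ and the constraints \eqref{eq:lift}. It is distributed over $\mathbb G$, and each agent keeps at most $2n(1+h)$ scalar states. The matrix $T$ depends neither on $b$ nor on the objectives.

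\begin{theorem}[\textbf{Polynomial Gap on Every Graph}] \label{thm:lift}
Let Assumptions \ref{as:rank} and \ref{as:random} hold. Let $\delta\in(0,1)$, $\tau=0$ and $\chi=4N^2/(\sigma\delta)$. With probability at least $1-\delta$, the following hold for every $b$ and all admissible scales.
\begin{enumerate}
\item[(i)] $T\col\{x,z\}=\beta$ if and only if $Bx=b$ and $z=Zx$. Moreover, $\|Zv\|\le\|v\|$ for all $v\in\ker B$.
\item[(ii)] $\|\cL\|\le1$ and
\[
\gap(\cL)\ge\gamma\ge\frac{\sigma^2\delta^2}{5\cdot10^5\,(mn)^{11}h^2}.
\]
\item[(iii)] $\|Z\|^2\le2^J$, with $J$ as in Lemma~\ref{lem:range}.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Multi-Agent Optimization at a Polynomial Rate}] \label{thm:flow}
Suppose that the conclusions of Theorem~\ref{thm:lift} hold. Let each $\nabla f_i$ be $\ell$-Lipschitz, let $f^*=\inf_{\cX}f$ be finite, and put $\alpha=\gamma/(10\ell)$. For every initial state of \eqref{eq:flow} there is a constant $V_0$ with the following properties.
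\begin{enumerate}
\item[(i)] The quantity $E(x)=\|\Pi_B\nabla f(x)\|^2+\ell^2\dist(x,\cX)^2$ satisfies $E(x(t))\to0$ and
\[
\min_{0\le s\le t}E(x(s))\le\frac{320\,\ell V_0}{\gamma t}.
\]
\item[(ii)] If the restriction of $f$ to $\cX$ is $\mu$-strongly convex, with minimizer $x^*$, then
\begin{equation} \label{eq:rate}
\|x(t)-x^*\|^2\le\frac{4V_0}\mu\exp\Big(-\frac{\gamma\mu}{80\,\ell}\,t\Big).
\end{equation}
If a disturbance of norm at most $\bar u$ is added to the right side of \eqref{eq:flow}, then \eqref{eq:rate} holds with the additional term $(400\,\ell\bar u/(\gamma\mu))^2$.
\item[(iii)] Let $z(0)=Zx(0)$ and $\lambda(0)=0$. If $x(0)\in\cX$, then $V_0\le f(x(0))-f^*+\|\nabla f(x(0))\|^2/\ell$. In case (ii), for any $x(0)$,
\[
V_0\le2^{J+2}\ell\,\|x(0)-x^*\|^2+\|\nabla f(x^*)\|^2/\ell.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
No individual $f_i$ has to be convex. In case (ii), the factor $2^{J+2}$ adds only $O(J\ell/(\gamma\mu))$ to the time needed for a given accuracy. That time is therefore polynomial in $m$, $n$, $1/\sigma$, $1/\delta$ and $\ell/\mu$, and logarithmic in the inverse accuracy and the size of the data. The theorem does not exclude large transients from an infeasible start.
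\end{remark}

The proofs rest on two deterministic lemmas. The first concerns the lifted agreements. Write $\Lambda v=\col\{v,Zv\}$.

\begin{lemma} \label{lem:lift}
Let $B$ have full row rank, let $\tau\in[0,1]$, let the scales be admissible, and suppose that \eqref{eq:motion} holds. Then:
\begin{enumerate}
\item[(a)] $T\zeta=\beta$ if and only if $\zeta=\Lambda v$ with $\varphi_k(v)=b_k$ for all $k$;
\item[(b)] $\|Zv\|\le\|v\|$ for every $l$ and every $v\in\cK_l$;
\item[(c)] $\|\cL\|_F\le1$ and $\gap(\cL)\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equations \eqref{eq:lift_b} say that the primary variables have the values \eqref{eq:Z}. Given this, \eqref{eq:lift_a} reads
\[
w_{\cP,i}z_{\cP,i}=w_{\cP,j}z_{\cP,j}+\theta(x_i[c]-x_j[c]).
\]
By induction on the distance from the center, \eqref{eq:lift_a} and \eqref{eq:lift_b} together are equivalent to $z=Zv$. In that case $\Delta^c_{ij}(z)=\theta(x_i[c]-x_j[c])$ for all pairs in a tree. The left side of \eqref{eq:lift_c} then equals $\theta\varphi_k(v)/s_k$.

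(b) Let $v\in\cK_l$. By \eqref{eq:motion}, coordinate $c$ changes by at most $\chi s_k\|v\|$ across the edge of $\mathbb F_c$ that comes from agreement $k$. Summing along a path of fewer than $m$ edges gives $|(Zv)_{\cP,i}|\le\theta m\chi\|v\|$. There are at most $ph$ auxiliary variables, so $\|Zv\|\le\theta m\chi\sqrt{ph}\,\|v\|=\|v\|$.

(c) We first bound the rows of $\omega T$. There are at most $ph$ rows \eqref{eq:lift_a}, each with three entries of absolute value at most $1$. There are at most $p$ rows \eqref{eq:lift_b}, each of squared norm at most $2+48$, because $\theta\le1$ and $s_k\le4\sqrt3$. There are at most $p$ rows \eqref{eq:lift_c}. Each has squared norm at most $3$, because the weights in $\Delta^c_{i_kj_k}$ are at most $s_k$ and $\sqrt\tau\le s_k$. Hence $\|\omega T\|_F^2\le56ph$, and $\|\cL\|_F\le\tr\cL\le1$.

For the gap, we solve $\omega T\zeta=\xi$ for an arbitrary unit vector $\xi$ in two steps.

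First set all primary variables and all slack variables to zero. Then $\Delta^c_{ij}(z)=0$ on every forest edge. The rows \eqref{eq:lift_a}, with right sides taken from $\xi$, can now be solved outward from each center. Since $w_{\cP,j}\le w_{\cP,i}$, each $|z_{\cP,i}|$ is at most the sum of the absolute values of at most $m$ distinct entries of $\xi$. Thus $|z_{\cP,i}|\le\sqrt m$. Solve the rows \eqref{eq:lift_b} outward from one vertex of each tree, starting with the value zero. This gives $|x_i[c]|\le\sqrt m/\theta$. The resulting vector $\zeta^0$ satisfies
\[
\|\zeta^0\|\le\sqrt{phm}+\sqrt{pm}/\theta\le2p/\theta.
\]
At $\zeta^0$, the left side of \eqref{eq:lift_c} is at most $2\sqrt m\sum_c|a_k[c]|\le2\sqrt p$ in absolute value. The residual $\xi_k^0$ that remains in this row therefore satisfies $|\xi^0_k|\le3\sqrt p$.

Next choose $v_k\in\cK_k$ with $\varphi_k(v_k)=s_k$ and $\|v_k\|=s_k/d_k\le4$. By the proof of (a), $\omega T\Lambda v_k/\theta$ is the coordinate vector of row $k$ of \eqref{eq:lift_c}. By (b), $\|\Lambda v_k\|\le4\sqrt2$. Hence $\zeta=\zeta^0+\sum_k\xi_k^0\Lambda v_k/\theta$ solves $\omega T\zeta=\xi$, and
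\[
\|\zeta\|\le\frac{2p+12\sqrt2\,N\sqrt p}{\theta}\le\frac{19\,p^{3/2}}\theta.
\]
So $T$ has full row rank, and
\[
\gap(\cL)\ge\frac{\theta^2}{361\,p^3\omega^2}=\frac1{20216\,\chi^2m^2p^5h^2}\ge\gamma. \qedhere
\]
\end{proof}

The second lemma provides a Lyapunov function. Write \eqref{eq:flow} as $\dot X=F(X)$ with $X=\col\{\zeta,\lambda\}$. Under the hypotheses of Theorem~\ref{thm:flow}, $F$ has Lipschitz constant at most $\alpha\ell+\sqrt3<2$, so solutions exist for all time. Let $\Pi$ be the orthogonal projection onto $\ker T$, and let $\bar\zeta$ be the point of $\{T\zeta=\beta\}$ nearest to $\zeta$. Define
\begin{gather*}
e=\zeta-\bar\zeta,\qquad G=\Pi\nabla g(\bar\zeta),\qquad\nu=(I-\Pi)\lambda+\alpha\cL^\dagger\nabla g(\bar\zeta),\\
W=\|e\|^2+e'\nu+\|\nu\|^2,\qquad V=g(\bar\zeta)-f^*+\ell W,\qquad S=\|G\|^2/\ell+\ell W.
\end{gather*}
The functions $W$, $V$ and $S$ are nonnegative.

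\begin{lemma} \label{lem:lyapunov}
Under the hypotheses of Theorem~\ref{thm:flow}, $\|F(X)\|^2\le9S/\ell$. Moreover, along every solution of $\dot X=F(X)+u(t)$ with $u$ measurable and locally bounded, for almost all $t$,
\begin{equation} \label{eq:dissipation}
\dot V\le-\frac\gamma{80}S+\frac{500\,\ell}\gamma\|u\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Completing squares shows that $\|e\|^2$ and $\|e+\nu\|^2$ are at most $4W/3$, and that $\|2e+\nu\|^2$ and $\|e+2\nu\|^2$ are at most $4W$. Put $q=\alpha(\nabla g(\zeta)-\nabla g(\bar\zeta))$. Then $\|q\|\le\gamma\|e\|/10\le0.12\,\gamma\sqrt W$. Since $T'(T\zeta-\beta)=\cL e$,
\[
F(X)=\col\{-\alpha G-q-\cL(e+\nu),\ \cL e\}.
\]
Thus $\|F(X)\|\le0.1\|G\|/\ell+2.6\sqrt W\le3\sqrt{S/\ell}$.

With $u=\col\{u_1,u_2\}$, the dynamics split into
\begin{align*}
\dot{\bar\zeta}&=-\alpha G+\Pi(u_1-q),\\
\dot e&=-\cL(e+\nu)+(I-\Pi)(u_1-q),\\
\dot\nu&=\cL e+(I-\Pi)u_2+\psi.
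\end{align*}
Here $\psi=\alpha\cL^\dagger\frac d{dt}\nabla g(\bar\zeta)$ exists almost everywhere, and $\|\psi\|\le(\alpha\ell/\gamma)\|\dot{\bar\zeta}\|=0.1\|\dot{\bar\zeta}\|$.

In $\dot W=(2e+\nu)'\dot e+(e+2\nu)'\dot\nu$, the terms containing $\cL$ add up to $-e'\cL e-e'\cL\nu-\nu'\cL\nu$. Both $e$ and $\nu$ lie in the image of $\cL$, so expanding in eigenvectors shows that this sum is at most $-\gamma W$. Therefore
\begin{align*}
\dot W&\le-\gamma W+2\sqrt W\,\big(1.1\|q\|+0.1\,\alpha\|G\|+2.1\|u\|\big)\\
&\le-0.7\,\gamma W+0.2\,\alpha\|G\|\sqrt W+4.2\sqrt W\,\|u\|.
\end{align*}
Also,
\[
\tfrac d{dt}g(\bar\zeta)=G'\dot{\bar\zeta}\le-\alpha\|G\|^2+0.12\,\gamma\|G\|\sqrt W+\|G\|\,\|u\|.
\]
Adding $\ell$ times the first estimate to the second gives
\[
\dot V\le-\gamma\big(0.1\|G\|^2/\ell-0.14\|G\|\sqrt W+0.7\,\ell W\big)+\big(\|G\|+4.2\,\ell\sqrt W\big)\|u\|.
\]
Since $2\|G\|\sqrt W\le S$, the right side is at most $-\gamma S/40+5\sqrt{\ell S}\,\|u\|$. Young's inequality now yields \eqref{eq:dissipation}.
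\end{proof}

We can now prove the two theorems.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lift}}]
By Lemmas~\ref{lem:motion} and \ref{lem:range}, both \eqref{eq:motion} and $BB'\succeq2^{-J}I$ hold with probability at least $1-\delta$. Parts (i) and (ii) follow from Lemma~\ref{lem:lift}, because $\ker B\subseteq\cK_1$ and $N\le p$. By \eqref{eq:dk}, every scale is at least $2^{-J/2}$. Hence \eqref{eq:Z} gives $\|Z\|^2\le ph\cdot2\theta^2\,2^J\le2^J$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:flow}}]
Let $V_0$ be the initial value of $V$, and write $\bar\zeta=\Lambda\bar x$ with $\bar x\in\cX$. For a unit vector $v\in\ker B$, the vector $\Lambda v$ lies in $\ker T$ and has norm at most $\sqrt2$. Since $\nabla f(\bar x)'v=G'\Lambda v$, we obtain
\begin{equation} \label{eq:compare}
\|\Pi_B\nabla f(\bar x)\|^2\le2\|G\|^2,\qquad\|x-\bar x\|^2\le\|e\|^2\le4W/3.
\end{equation}

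(i) By \eqref{eq:compare}, $E(x)\le4\|G\|^2+3\ell^2\|e\|^2\le4\ell S$. By \eqref{eq:dissipation}, $\int_0^\infty S\,dt\le80V_0/\gamma$, which gives the stated bound. The function $\sqrt E$ is Lipschitz in $x$, and $\dot x$ is square integrable by Lemma~\ref{lem:lyapunov}. Hence $E(x(t))$ and its derivative are both integrable, and $E(x(t))\to0$.

(ii) Note that $\mu\le\ell$. Strong convexity gives
\[
\mu^2\|\bar x-x^*\|^2\le2\mu\big(f(\bar x)-f^*\big)\le\|\Pi_B\nabla f(\bar x)\|^2.
\]
Together with \eqref{eq:compare}, this implies
\begin{equation} \label{eq:strong}
S\ge(\mu/\ell)V,\qquad\|x-x^*\|^2\le4V/\mu.
\end{equation}
Both claims follow by inserting the first inequality into \eqref{eq:dissipation}, integrating, and applying the second.

(iii) If $\lambda(0)=0$, then $\|\nu(0)\|\le\|\nabla f(\bar x(0))\|/(10\ell)$. For a feasible start, $e(0)=0$, and the first bound follows. In case (ii), put $\zeta^*=\Lambda x^*$. We have
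\[
g(\bar\zeta)-f^*\le\tfrac\ell2\|\bar\zeta-\zeta^*\|^2,\qquad W\le\tfrac32\big(\|e\|^2+\|\nu\|^2\big),\qquad\|\nabla f(\bar x)\|\le\|\nabla f(x^*)\|+\ell\|\bar\zeta-\zeta^*\|.
\]
Since $\|\bar\zeta-\zeta^*\|^2+\|e\|^2=\|\zeta-\zeta^*\|^2$, it follows that
\begin{equation} \label{eq:V0}
V_0\le2\ell\,\|\zeta(0)-\zeta^*\|^2+\|\nabla f(x^*)\|^2/\ell.
\end{equation}
Finally, $\zeta(0)-\zeta^*=\Lambda(x(0)-x^*)$ and $\|\Lambda\|^2\le2^{J+1}$.
\end{proof}

\subsection{Discrete Time with Unreliable Links}

Suppose that the agents operate in rounds $r=0,1,\dots$, after exchanging their initial states. The two directions of a link may fail separately, but each delivers a current value at least once in any $R$ consecutive rounds. Agent $i$ performs
\begin{equation} \label{eq:discrete}
X_i(r+1)=X_i(r)+\varepsilon F_i\big(X^{(i)}(r)\big),\qquad\varepsilon=\frac\gamma{4800R}.
\end{equation}
Here $X^{(i)}(r)$ consists of its own current state and the states last received from its neighbors. This is the partially asynchronous model of \cite{bertsekas1989}.

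\begin{corollary}[\textbf{Polynomially Many Rounds}] \label{cor:discrete}
Under the hypotheses of Theorem~\ref{thm:flow}(ii), the update \eqref{eq:discrete} satisfies
\[
\|x(r)-x^*\|^2\le\frac{4V_0}\mu\exp\Big(-\frac{\gamma^2\mu}{10^6R\,\ell}\,r\Big).
\]
\end{corollary}

\begin{proof}
Place round $r$ at time $t=\varepsilon r$ and interpolate linearly. The resulting curve satisfies $\dot X=F(X)+u$, where $u$ is caused by values that are at most $\bar t=\gamma/4800$ old. Put $\dot X=0$ for negative times.

Each outdated entry differs from the current one by at most the corresponding entry of $\int_{t-\bar t}^t|\dot X|\,ds$, where absolute values are taken entrywise. The linear part of $F$ has Frobenius norm at most $\sqrt3$, and the gradient term of each agent has Lipschitz constant at most $0.1$. Hence $\|u(t)\|\le2\int_{t-\bar t}^t\|\dot X\|\,ds$.

Let $\kappa=\gamma\mu/(160\ell)$, so that $\exp(\kappa\bar t)\le2$. The Cauchy--Schwarz inequality and a change in the order of integration give
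\[
\int_0^t\exp(\kappa s)\|u\|^2ds\le8\bar t^{\,2}\int_0^t\exp(\kappa s)\|\dot X\|^2ds\le16\bar t^{\,2}\int_0^t\exp(\kappa s)\big(\|F\|^2+\|u\|^2\big)ds.
\]
Since $16\bar t^{\,2}\le1/2$ and $\|F\|^2\le9S/\ell$, the left side is at most $(288\,\bar t^{\,2}/\ell)\int_0^t\exp(\kappa s)S\,ds$. By \eqref{eq:dissipation} and \eqref{eq:strong},
\[
\exp(\kappa t)V(t)-V_0\le\Big(-\frac\gamma{160}+\frac{144000\,\bar t^{\,2}}\gamma\Big)\int_0^t\exp(\kappa s)S\,ds=0.
\]
The claim follows from \eqref{eq:strong} at $t=\varepsilon r$.
\end{proof}

\subsection{Distributed Computation of the Scales} \label{sec:scales}

Formula \eqref{eq:dk} involves the inverse of an ill-conditioned matrix. The agents can avoid this inverse by starting at $\tau=1$ and using the algorithm at each value of $\tau$ to find the scales for the next.

\begin{theorem}[\textbf{Distributed Design}] \label{thm:scales}
Let Assumptions \ref{as:rank} and \ref{as:random} hold, and let $\delta\in(0,1)$. Suppose that the agents have distinct labels, communicate reliably in synchronous rounds, and know $m$, $N$, $\sigma$, $\delta$ and the indices $k$ of their own agreements. With probability at least $1-\delta$, they can compute admissible scales for $\tau=0$, together with the forests and pieces, in a number of rounds polynomial in $m$, $n$, $1/\sigma$ and $1/\delta$. Each message contains $O(nh)$ numbers, and each agent stores $O(n(n+h))$ numbers per incident edge.
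\end{theorem}

\begin{proof}
During this computation, use $\chi=4N^2(J+1)/(\sigma\delta)$ and the corresponding constants \eqref{eq:constants}. By Lemmas~\ref{lem:motion} and \ref{lem:range}, with probability at least $1-\delta$, we have $BB'\succeq2^{-J}I$ and \eqref{eq:motion} holds for all $\tau\in\{1,2^{-1},\dots,2^{-J}\}$. We work on this event. By \eqref{eq:dk}, the scales $s_k=2$ are admissible for $\tau=1$.

Suppose that admissible scales are known for one of these values of $\tau$. The agents compute the forests by a distributed minimum spanning tree algorithm \cite{gallager1983}. They find the centers by passing subtree sizes, and the numbers $w_{\cP,i}$ by passing running maxima outward from the centers. This takes polynomially many rounds.

For $k=1,\dots,N$ in turn, they then minimize $\frac12\|v\|^2$ subject to $\varphi_k(v)=1$ and $\varphi_l(v)=0$ for $l\ne k$. To do so, they run \eqref{eq:discrete} with $R=1$ from the zero state. In view of Lemma~\ref{lem:lift}, the proofs of Lemma~\ref{lem:lyapunov}, \eqref{eq:strong}, \eqref{eq:V0} and Corollary~\ref{cor:discrete} apply with $v$ in place of $x$ and with $\mu=\ell=1$.

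The minimizer $v^*$ is column $k$ of $[B\ \ \sqrt\tau I]'(BB'+\tau I)^{-1}$. By \eqref{eq:dk},
\[
\|v^*\|^2=d_k^{-2}\le1/\tau,\qquad y_k^*=\sqrt\tau\,d_k^{-2}\ge\sqrt\tau/3.
\]
Since $v^*\in\cK_k$, Lemma~\ref{lem:lift}(b) and \eqref{eq:V0} give $V_0\le5/\tau$. After a predetermined number $O(J/\gamma^2)$ of rounds, the error is therefore at most $\sqrt\tau/30$. Agent $i_k$ then holds a value $y_k$ within ten percent of $y_k^*$, and it records
\[
s_k^+=\big(2\sqrt\tau/y_k\big)^{1/2}\in[d_k(\tau),\,2d_k(\tau)].
\]

Formula \eqref{eq:dk} shows that $d_k(\tau/2)\le d_k(\tau)\le\sqrt2\,d_k(\tau/2)$. So the numbers $s_k^+$ are admissible for $\tau/2$, and the process continues. At $\tau=2^{-J}$, we have $BB'\preceq BB'+\tau I\preceq2BB'$, so they are admissible for $\tau=0$.

In total there are $N(J+1)$ runs and $J+2$ constructions of the forests. A message carries the sender's blocks of $x$ and $z$, the at most $n$ slack variables of that edge, and the corresponding multipliers. An agent stores only its own variables, the last messages it received, and the scales and nonzero coefficients of the equations in which it takes part. This gives the stated sizes.
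\end{proof}

\subsection{Local Gains Cannot Replace the Auxiliary States}

One might hope to repair \eqref{eq:original} by tuning its gains. Take $f_i(x_i)=\frac12\|x_i\|^2$ and consider
\begin{equation} \label{eq:gains}
\dot x=-K(x+L_1\lambda+L_2x),\qquad\dot\lambda=\hat KL_1x.
\end{equation}
Here $K$ and $\hat K$ are block diagonal, with symmetric positive definite blocks $K_i$ and $\hat K_i$. The Laplacians $L_1$ and $L_2$ are obtained from $L$ by replacing each $P_{ij}$ with a symmetric positive semidefinite edge weight that has the same kernel. All gains may be chosen with full knowledge of the network. Let $\varrho$ be the ratio of the smallest to the largest modulus of the nonzero eigenvalues of \eqref{eq:gains}.

\begin{theorem}[\textbf{Limitation of Local Gains}] \label{thm:nogo}
For all edge matrices with $L\ne0$ and every choice of gains in \eqref{eq:gains},
\[
\varrho\le(4mn)^{5/2}\gap(L)^{1/4}.
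\]
\end{theorem}

\begin{proof}
We begin with a matrix estimate. Let $M$ be a real $q\times q$ matrix with spectral radius $\rho$ and positive semidefinite symmetric part $M_s$. Then
\begin{equation} \label{eq:accretive}
\|M\|_F^2=2\|M_s\|_F^2-\tr M^2\le2(\tr M)^2+q\rho^2\le(2q\rho)^2.
\end{equation}

Up to sign and similarity, the matrix of \eqref{eq:gains} is
\[
M=\begin{bmatrix}Q&U'\\-U&0\end{bmatrix},\qquad Q=K^{1/2}(I+L_2)K^{1/2}\succeq K,\qquad U=\hat K^{1/2}L_1K^{1/2}.
\]
It is invertible on the invariant subspace $\R^p\times\operatorname{image}U$ and vanishes on the orthogonal complement. Restrict $M$ to this subspace, and multiply $K$ and $\hat K$ by a common factor so that its spectral radius is $1$. Both $M$ and $M^{-1}$ have positive semidefinite symmetric parts. With $C=4p$, \eqref{eq:accretive} gives $\|M\|\le C$ and $\|M^{-1}\|\le C/\varrho$. In particular, $\|K\|\le C$ and $\|U\|\le C$.

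Let $x=\col\{u,\dots,u\}$ be a translation with $\|u\|=1$. Then $M\col\{K^{-1/2}x,0\}=\col\{K^{1/2}x,0\}$, and hence
\[
\|K_i^{-1/2}u\|\le\|K^{-1/2}x\|\le(C/\varrho)\sqrt{Cm}\le C^2/\varrho.
\]
Since $i$ and $u$ are arbitrary, $\|K^{-1/2}\|\le C^2/\varrho$, so $\|\hat K^{1/2}L_1\|\le C^3/\varrho$. Let $W_{ij}=W_{ij}P_{ij}$ be the weights of $L_1$. The off-diagonal blocks of $\hat K^{1/2}L_1$ show that $\|\hat K_i^{1/2}W_{ij}\|\le C^3/\varrho$.

Now let $x$ be a unit eigenvector of $L$ with eigenvalue $\gap(L)$. Then
\[
\|UK^{-1/2}x\|^2\le\frac{C^6}{\varrho^2}\,m\sum_i\sum_{j\in\mathcal N_i}\|P_{ij}(x_i-x_j)\|^2=\frac{2mC^6}{\varrho^2}\gap(L).
\]
The distance from $K^{-1/2}x$ to $\ker U=K^{-1/2}\ker L$ is at least $C^{-1/2}$. The smallest positive singular value of $U$ is thus at most $C^4\sqrt{\gap(L)}/\varrho$. It is also at least $\varrho/C$, because $M\col\{0,\nu\}=\col\{U'\nu,0\}$ for $\nu\in\operatorname{image}U$. Therefore $\varrho^2\le C^5\sqrt{\gap(L)}$.
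\end{proof}

\section{An Example in Multi-Agent Formation Control} \label{sec:example}

Consider $m\ge3$ agents in the plane, arranged in a strip of triangles. Put $t_i=\col\{1,0\}$ for odd $i$ and $t_i=\col\{0,1\}$ for even $i$. For $1\le i\le m-2$, the edges $(i,i+1)$ and $(i,i+2)$ each carry one scalar agreement. Their nominal coefficient vectors are
\[
t_{i+1}\qquad\text{and}\qquad(t_i+3t_{i+1})/\sqrt{10},
\]
respectively. With a zero right side, such an agreement prescribes the direction of the line through two agents. The last edge $(m-1,m)$ has the matrix $I_2$. Each actual coefficient vector on the other edges may be any unit vector within distance $1/20$ of its nominal value.

\begin{proposition} \label{prop:example}
For every such choice, $B$ has full row rank and $\gap(L)\le4^{3-m}$.
\end{proposition}

\begin{proof}
For $i\le m-2$, let $\tilde t_i$ be the unit vector within distance $1/20$ of $t_i$ that is orthogonal to the coefficient vector of $(i,i+1)$. Put $\tilde t_{m-1}=t_{m-1}$. Let $c_i$ be the coefficient vector of $(i,i+2)$. The numbers $c_i'\tilde t_i$ and $c_i'\tilde t_{i+1}$ differ by at most $1/10$ from $1/\sqrt{10}$ and $3/\sqrt{10}$, respectively. Their ratio $\pi_i$ therefore lies in $(0,1/2]$.

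If $x_{i+1}-x_i=\rho_i\tilde t_i$ for all $i$, then the homogeneous agreement on $(i,i+2)$ reads $\rho_{i+1}=-\pi_i\rho_i$. Every $x\in\ker B$ has this form with $\rho_{m-1}=0$, so all its $\rho_i$ vanish. Thus $\ker B$ consists of translations, and the $2m-2$ rows of $B$ are independent.

Now take $\rho_1=1$, follow the recursion, and translate so that $\sum_ix_i=0$. Then $x\perp\ker L$ and $\|x\|^2\ge1/2$. Only the last edge is violated, so $x'Lx=\rho_{m-1}^2\le4^{2-m}$. The Rayleigh quotient gives the claim.
\end{proof}

Suppose that the coefficient vectors are drawn independently and uniformly from the permitted arcs. These arcs have length at least $1/10$, and the last edge consists of two agreements with $|\cC_k|=1$. So Assumptions~\ref{as:rank} and \ref{as:random} hold with $\sigma=1/32$.

By Theorem~\ref{thm:nogo}, every realization and every choice of gains in \eqref{eq:gains} leaves a ratio of slowest to fastest mode that is $O(m^{5/2}2^{-m/2})$. For the same objective, Theorems~\ref{thm:lift} and \ref{thm:flow} show that, with probability at least $1-\delta$, the update \eqref{eq:flow} has a vector field with Lipschitz constant at most $2$ and converges with exponent $\Omega(\delta^2m^{-11}/\log^2m)$.

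\section{Conclusion \& Discussion} \label{sec:conclusion}

The polynomial convergence times of consensus do not pass directly to edge agreements, and constant local gains in the saddle-point algorithm do not recover them. For linearly independent and randomly perturbed agreements, they are recovered on every graph, with high probability, once each agent keeps logarithmically many relative positions in suitable units. Since Theorem~\ref{thm:lift} concerns only the constraints, one reformulation serves all objectives and all right sides. This may be useful in distributed model predictive control, where the same constraint matrix is used repeatedly.

The main open question is whether Assumption~\ref{as:random} can be removed while keeping polylogarithmically many states per agent. This is close to a question about general sparse matrices, since scalar agreements in three fixed directions of the plane already encode arbitrary linear systems \cite{kyng2017}. Other questions are the best degree of the polynomial, formations in which positions are perturbed instead of coefficient vectors, and networks with permanently one-way links.

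\end{document}
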